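\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ecl}{ecl}

\title{Tight Attention Bounds Under Regime Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that does not know when its environment changed must weigh several explanations of the same data. Dudley, Bi, Liu and Oymak constructed causal transformers that approximate the Bayesian predictor for linear regression with one change point, at a width linear in the number $R$ of candidate change points. They gave no lower bound. We prove that a causal softmax transformer with $L$ layers, attention width $D$ and $M$ pause or reasoning tokens can compute this predictor only if $4(M+2)LD\ge R-6$. The bound holds at every depth, in real arithmetic, and with arbitrary locally Lipschitz maps in place of the MLPs. It also survives limits. Below the threshold, the excess risk of any fixed architecture is bounded away from zero over all real weights, and the same holds for any uniformly Lipschitz family with MLPs of unbounded size. The error floor is not explicit. For fixed input dimension, a construction matches the threshold up to a constant factor. Without the causal mask, two layers of constant width suffice. Since the task has constant two-party communication cost, the proof takes a different route: it counts algebraically independent exponentials using the Ax--Schanuel theorem, and controls diverging weights using transseries.
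\end{abstract}

\section{Introduction}

Knowing the time of a regime change makes estimation simple, because one can drop the earlier data and fit the rest. When the time is unknown, Bayesian filters keep one hypothesis for each candidate and reweight all of them after every observation \cite{adams}. Their work per observation is proportional to the number of candidates.

Transformers can learn to solve regression problems from a prompt \cite{garg}, and Dudley, Bi, Liu and Oymak \cite{dudley} extended this picture to prompts with a change point. For $R$ candidates and inputs in $\R^d$, their construction uses four causal layers, $O(R)$ heads and $O(Rd^2)$ retrieved coordinates. Higher accuracy requires larger MLPs and sharper positional scores, but no more heads or retrieved coordinates. They interpret the dependence on $R$ as a tradeoff between side information and model complexity.

An upper bound cannot establish such a tradeoff, and there are reasons to doubt this one. A single softmax head already averages over arbitrarily many hypotheses. Moreover, if the prompt is cut anywhere, two parties holding the pieces can compute the prediction by exchanging $O(d^2)$ numbers: they swap sufficient statistics and the query, and each sums over its own candidates. Counting the information that crosses a cut therefore gives nothing that grows with $R$. We show that the tradeoff is nevertheless real when the error is required to vanish.

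\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A linear lower bound at every depth.} Computing the Bayesian predictor with $L$ causal layers, attention width $D$ and $M$ extra tokens requires $4(M+2)LD\ge R-6$. This holds for every candidate set and every $d\ge1$. MLP size and residual dimension are unrestricted.

\item \textbf{Stability under limits.} Below this threshold, no sequence of transformers has label gradients converging to those of the Bayesian predictor on a set of prompts of positive measure (Theorem~\ref{thm:lower}). No norm bound is assumed. Consequently, no training procedure can drive the excess risk of a fixed architecture to zero, even by sending weights to infinity (Corollary~\ref{cor:floor}).

\item \textbf{Tightness.} For fixed $d$, the threshold is $(M+1)LD=\Theta(R)$ (Theorem~\ref{thm:upper}). Depth, width and extra tokens are interchangeable up to constants.

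\item \textbf{The cost of the mask.} A bidirectional transformer computes the same predictor with two layers and width $O(d^2)$. The gap between the two kinds of attention is linear in the context length (Corollary~\ref{cor:mask}).
\end{enumerate}

\textbf{Related work.}
Sanford, Hsu and Telgarsky \cite{sanford} bound one-layer transformers through communication complexity. The closest multi-layer result is due to Chen, Peng and Wu \cite{chen}. They show that an $L$-layer decoder needs width times precision above $n^{2^{-4L}}$ for a composition task on $n$ tokens, and they deduce a separation from encoders. We share their starting point, which is that earlier tokens never learn about later ones. Our bound is linear and has no restriction on depth, but it concerns vanishing error on a real-valued task, so it does not imply theirs. For real arithmetic, Kozachinskiy \cite{koz} treats one layer and Dooley et al.\ \cite{dooley} treat several. Both use VC dimension and need a bound on the size of the MLPs. Marcotte and Bruna \cite{marcotte} use the Ax--Schanuel theorem in proving a positive result, universal interpolation by self-attention.

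Our proof borrows several older ideas. The gradient argument adapts Abelson's method for smooth communication \cite{abelson}. Proving a lower bound by exhibiting a curve that escapes the images of simple maps is the approach of Raz \cite{raz}. We use Ax's theorem \cite{ax} in the form given by Kirby \cite{kirby}, with a count in the style of Hrushovski's and Zilber's predimension \cite{zilber}. Replacing limits by formal series is standard in border complexity \cite{bcs}, and Lemma~\ref{lem:residue} is a variant of Abhyankar's inequality \cite{abhyankar}.

\section{Causal Transformers Pay for Every Candidate Change Point}

This section states the lower bound and outlines its proof. Appendix~\ref{app} contains the details.

\subsection{Problem Setup}

We use the model of \cite{dudley}. Labels satisfy $y_i=\langle w_1,x_i\rangle+\varepsilon_i$ up to an unknown index $k$, and $y_i=\langle w_2,x_i\rangle+\varepsilon_i$ afterwards. The weights and noise are independent Gaussians. After rescaling inputs and labels, $w_1,w_2\sim\mathcal N(0,I_d)$ and $\varepsilon_i\sim\mathcal N(0,1)$. Fix a prediction time $t$. The index $k$ is uniform on a known set $\K\subseteq\{1,\dots,t-1\}$ of size $R$. A prompt is
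\[
z=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t),
\]
and $\Z$ is the set of prompts with all $\|x_i\|\le B_x$ and $|y_i|\le B_y$.

Put $S_i=(x_ix_i^\top,x_iy_i)$ and $P_k=\sum_{i\le k}S_i$, and define
\[
\Phi(A,b)=\tfrac12 b^\top(I+A)^{-1}b-\tfrac12\log\det(I+A),\qquad \hat w(A,b)=(I+A)^{-1}b .
\]
The labels of a segment of length $m$ with statistic $(A,b)$ have marginal density $(2\pi)^{-m/2}\exp(\Phi(A,b)-\frac12\sum y_i^2)$. The Bayesian model average is therefore
\begin{equation}\label{eq:bma}
F(z)=\sum_{k\in\K}\alpha_km_k,\qquad \alpha_k=\frac{e^{\ell_k}}{\sum_{j\in\K}e^{\ell_j}},
\end{equation}
where
\[
\ell_k=\Phi(P_k)+\Phi(P_{t-1}-P_k),\qquad m_k=x_t^\top\hat w(P_{t-1}-P_k).
\]
The formula printed in \cite{dudley} omits the pre-change likelihood, although that factor depends on $k$. We keep it. Omitting it amounts to replacing $\Phi(P_k)$ by $\frac12\sum_{i\le k}y_i^2+\frac k2\log2\pi$. Our lower bound holds for that variant with the same proof, and our constructions need one more coordinate in $S_i$.

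\paragraph{Transformers.}
A causal transformer of \emph{shape} $(L,D,M)$ has $L$ layers and positions $1,\dots,t+M$. Position $i<t$ embeds $(x_i,y_i)$, and position $t$ embeds $x_t$. Each of the $M$ extra positions starts from a constant or from a function of the final state of the preceding position. This covers pause tokens and continuous chain of thought. A head computes queries $q_i$, keys $\kappa_i$ and values $v_i$ from the current states, and returns
\[
o_i=\frac{\sum_{j\le i}\omega_{ij}\,e^{\langle q_i,\kappa_j\rangle}\,v_j}{\sum_{j\le i}\omega_{ij}\,e^{\langle q_i,\kappa_j\rangle}} .
\]
The constants $\omega_{ij}\ge0$ have positive row sums and represent arbitrary masks and positional biases. Each layer has at most $D$ heads, whose query dimensions sum to at most $D$ and whose value dimensions sum to at most $D$. Each position updates its state from its old state and its head outputs. The prediction $T(z)$ is read from the last position.

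We call the embeddings, the query, key and value maps, the updates and the readout \emph{local maps}. They are arbitrary locally Lipschitz maps between Euclidean spaces. They may depend on the position, the layer, $t$ and $\K$, and states may have any dimension.

\subsection{Main Result}

Write $\nabla$ for the gradient in the labels $y_1,\dots,y_{t-2}$. It measures the influence of each past label on the prediction, and $\nabla T$ exists almost everywhere. We fix all of the prompt except the length $a$ of $x_{t-1}$, and compare two curves.
\begin{enumerate}
\item \emph{The transformer's gradient.} The keys and values of the first $t-2$ positions do not depend on $a$. This confines $\nabla T$ to the image of one exponential sum in $O((M+1)LD)$ variables, whatever the local maps are.
\item \emph{The Bayesian gradient.} Together with four further numbers, $\nabla F$ determines all the weights $\alpha_k$. These involve about $R$ exponentials of linearly independent rational functions of $a$.
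\end{enumerate}

\begin{theorem}[Lower Bound for Change-Point Prediction]\label{thm:lower}
Suppose that
\begin{equation}\label{eq:small}
4(M+2)LD<R-6 .
\end{equation}
Let $T_1,T_2,\dots$ be any causal transformers of shape $(L,D,M)$. Then the set of prompts $z$ at which $\nabla T_\tau(z)\to\nabla F(z)$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}[Proof sketch]
Let $W=(M+2)LD$, and first suppose that $\nabla T=\nabla F$ along the line described above. The gradient is then a polynomial in $3W$ variables and in exponentials of linear forms in $W$ of them, the queries. Let $r$ be the rank over $\Q$ of these forms, modulo constants. For generic $a$, all these quantities and the weights $\alpha_k$ lie in a field of transcendence degree at most $3W+r+4$.

The posterior supplies at least $R-3$ independent exponents, and the span of the queries accounts for at most $W$ of them. By the Ax--Schanuel theorem, the same field has transcendence degree at least $r+(R-3-W)+1$. The number $r$ can be much larger than $R$, but it cancels, leaving $R\le4W+6$.

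For a sequence of transformers, the coefficients of the exponential sum may diverge. We replace the sequence by a single sum with transseries coefficients and infinitesimal error. We then show that infinite and infinitesimal exponents add no transcendence to the real limit. The count goes through with $r$ counting only the remaining exponents.
\end{proof}

\begin{remark}[Why a rank argument does not suffice]
One head with scalar query $\log a$ and keys $0,\dots,m$ evaluates any polynomial of degree $m$ stored in its values, up to a known normalizer. A narrow head can thus produce a space of functions of large dimension. The proof uses the fact that Gaussian posterior weights involve exponentials of rational functions.
\end{remark}

To pass from gradients to predictions, we consider two kinds of families. A \emph{fixed architecture} is a family $\{T_w\}$ for which $(w,z)\mapsto T_w(z)$ is definable in an o-minimal expansion of the real exponential field. This includes any network of fixed size built from ReLU, sigmoid, GELU, products and stabilized layer normalization, with all weights and positional parameters ranging over $\R$ \cite{wilkie,speissegger}. A family is \emph{uniformly Lipschitz} if its state dimensions are bounded and, on each ball, its local maps have uniformly bounded values and Lipschitz constants. Its MLP sizes and its constants $\omega_{ij}$ are unrestricted.

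\begin{corollary}[Error Floor]\label{cor:floor}
Assume \eqref{eq:small}, and let the prompt have a density on $\Z$. The following hold for causal transformers of shape $(L,D,M)$.
\begin{enumerate}
\item[(a)] Each such transformer agrees with $F$ only on a set of measure zero.
\item[(b)] $\inf_T\mathbb E\|\nabla T-\nabla F\|>0$, where $T$ ranges over all of them.
\item[(c)] $\inf_T\mathbb E(T-F)^2>0$, where $T$ ranges over any fixed architecture.
\item[(d)] $\inf_T\mathbb E(T-F)^2>0$, where $T$ ranges over any uniformly Lipschitz family.
\end{enumerate}
\end{corollary}

If the data come from the Gaussian model, with inputs that have a density and conditioned on $z\in\Z$, then $\mathbb E(T-F)^2$ is the excess over the Bayes risk. Part (a) also covers hard attention, top-$k$ attention, expert routing and reasoning tokens from a finite vocabulary. Each of the finitely many outcomes of these choices can be hard-wired into a transformer of the same shape, and a finite union of null sets is null.

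\section{The Lower Bound Is Attained}

The prefix-sum construction of \cite{dudley} retrieves all candidates in one layer. Distributing them over layers and extra positions gives the rest of the tradeoff.

\begin{theorem}[Matching Construction]\label{thm:upper}
Suppose that $L\ge3$, $D\ge d^2+2d$ and $(M+1)LD\ge6(d^2+d)R$. Then some causal transformer of shape $(L,D,M)$, with smooth local maps and state dimension $O(d^2)$, equals $F$ on $\Z$. A uniformly Lipschitz family of this shape, with ReLU networks as local maps, approximates $F$ uniformly on $\Z$ to every accuracy.
\end{theorem}

For fixed $d$, the required product $(M+1)LD$ is therefore constant when the change point is known. It is proportional to the length of the interval when only an interval is known, and proportional to $t$ when nothing is known.

\begin{corollary}[Causal Versus Bidirectional Attention]\label{cor:mask}
If attention to later positions is allowed, two layers of width $2d^2+3d$ compute $F$ on $\Z$, for every $\K$. In particular, there is a two-layer bidirectional transformer of width $5$ on $t$ tokens that a causal transformer can reproduce on $\Z$ only if $4(M+2)LD\ge t-7$.
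\end{corollary}

\section{Discussion}

For fixed input dimension, the dependence on $R$ in \cite{dudley} is optimal for exact prediction and for each form of vanishing error in Corollary~\ref{cor:floor}. It can be moved between width, depth and extra tokens, but it cannot be removed.

\paragraph{Limitations}
The error floors are not explicit and may decrease rapidly with $t$. We do not prove a linear lower bound at a fixed accuracy. If MLP sizes and Lipschitz constants both diverge, which the approximation statement in \cite{dudley} permits, we exclude convergence of gradients but not convergence of values. Our upper and lower bounds also differ by a factor of order $d^2$.

\paragraph{Broader implications}
A bidirectional model can let each token rescore its own hypothesis after a new observation. A causal model must do this through inner products with keys that were written before the observation arrived. The resulting cost is invisible to two-party communication arguments. The proof uses the change-point model only through Lemmas~\ref{lem:generic} and~\ref{lem:recover} and the definability of $F$, so the method may apply to other Gaussian mixtures as well.

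\appendix

\section{Full Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Notation and Cited Results}

Put $n=t-2$ and $W=(M+2)LD$. Positions $1,\dots,n$ are \emph{early}, and the other $M+2$ positions are \emph{late}. Let $\K'=\K\cap\{1,\dots,t-3\}$ and $\rho=|\K'|-1$. By \eqref{eq:small},
\begin{equation}\label{eq:rho}
\rho\ge R-3>4W+3 .
\end{equation}
We write $\R_{\exp}$ for the ordered real field with exponentiation, and we allow real parameters in definitions. The proof uses three known results.

\begin{fact}[{\cite{wilkie}; \cite[Chapter 3]{tame}}]\label{fact:omin}
$\R_{\exp}$ is o-minimal. In any o-minimal expansion of the real field, the members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components.
\end{fact}

\begin{fact}[{\cite{ax}; \cite[Theorem 1.2, Lemma 3.3, Remark 3.4]{kirby}}]\label{fact:ax}
Exponential algebraic closure, written $\ecl$, is a closure operator of finite character on subsets of $\R$. The closure of a countable set is a countable field. If $\Bbbk$ is $\ecl$-closed, $m\ge1$, and $c_1,\dots,c_m\in\R$ are $\Q$-linearly independent modulo $\Bbbk$, then
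\[
\trdeg_\Bbbk\Bbbk(c_1,\dots,c_m,e^{c_1},\dots,e^{c_m})\ge m+1 .
\]
\end{fact}

For a multiplicative ordered abelian group $\GG$ of \emph{monomials}, the Hahn field $\HH=\R((\GG))$ consists of the series $f=\sum_\mm f_\mm\mm$ with real coefficients and reverse well-ordered support. The \emph{bounded} series, supported on monomials $\mm\le1$, form a ring $\OO$. The \emph{standard part} $\st:\OO\to\R$ takes the coefficient of $1$ and is a ring homomorphism. Its kernel $\mathfrak o$ consists of the infinitesimals.

\begin{fact}[{\cite{dmm}; see also \cite[Appendix A]{adh}}]\label{fact:trans}
The field $\TT$ of logarithmic-exponential transseries is a proper elementary extension of $\R_{\exp}$. It is an ordered subfield of a Hahn field $\HH=\R((\GG))$ and contains $\R$ and $\GG$. Each of its elements has countable support. For infinitesimal $\delta\in\TT$ we have $e^\delta=\sum_{m\ge0}\delta^m/m!$, and each monomial occurs in only finitely many terms of this sum.\footnote{We recall why supports are countable. Call an ordered set \emph{short} if all its monotone $\omega_1$-sequences are eventually constant. A Hahn field over a short group is short. Indeed, if $(f_\alpha)$ were strictly monotone, the leading monomial of $f_\beta-f_\alpha$ would stabilize in $\beta$ at some $\mm_\alpha$, and the nonincreasing sequence $\mm_\alpha$ would stabilize at some $\mm$. From then on, the coefficients of $\mm$ would form a monotone $\omega_1$-sequence of reals that is not eventually constant, which is impossible. Now $\TT$ is a union of copies of Hahn fields $\R((\GG_j))$, $j\in\mathbb N$, where $\GG_0\cong\R$ and $\GG_{j+1}$ is a lexicographic product of $\GG_j$ with an additive subgroup of $\R((\GG_j))$. Each $\GG_j$ is short by induction.}
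\end{fact}

\subsubsection*{Step 1: The Gradient of a Transformer}

Consider the maps $\R^W\times\R^{2W}\to\R^n$ of the form
\begin{equation}\label{eq:gamma}
\Gamma_\theta(q,u)=\sum_{\nu=1}^{nW}e^{\langle\kappa_\nu,q\rangle}H_\nu(q,u),
\end{equation}
where $\kappa_\nu\in\R^W$ and each $H_\nu$ is a polynomial map of degree at most two. The finite-dimensional parameter $\theta$ lists the $\kappa_\nu$ and the coefficients of the $H_\nu$.

Call a prompt \emph{regular} for $T$ if $T$ and all keys and values at early positions are differentiable there. These functions are locally Lipschitz, so almost every prompt is regular by Rademacher's theorem.

\begin{lemma}\label{lem:grad}
Let $T$ have shape $(L,D,M)$. At each regular prompt $z$, the vector $\nabla T(z)$ lies in the image of $\Gamma_\theta$, for a parameter $\theta$ that depends only on $T$ and on $(x_i,y_i)_{i\le n}$.
\end{lemma}

\begin{proof}
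Vary only $y=(y_1,\dots,y_n)$, and let $J$ denote the Jacobian in $y$. A \emph{call} $h$ is the evaluation of one head at one late position. Order the calls by position and then by layer. The query of a call, and the late keys and values that it reads, are locally Lipschitz functions of $(x_{t-1},y_{t-1},x_t)$ and the outputs of preceding calls. Likewise, $T$ is a locally Lipschitz function of these inputs and the outputs of all calls.

Let $\kappa_{hj}(y)$ and $v_{hj}(y)$ be the key and value that call $h$ reads at the early position $j$, and put $\hat v_{hj}=(v_{hj},1)$. The early positions contribute
\[
\Psi_h(q,y)=\sum_{j\le n}\omega_{hj}\,e^{\langle q,\kappa_{hj}(y)\rangle}\,\hat v_{hj}(y)
\]
to the numerator and denominator of the call. Let $q_h$ be its actual query at $z$.

Suppose that $\zeta\in\R^n$ satisfies $J\Psi_h(q_h,y)\,\zeta=0$ for every $h$, where $q_h$ is held fixed in the derivative. We claim that replacing $y$ by $y+\epsilon\zeta$ changes the output of every call by $o(\epsilon)$. Assume this for the calls preceding $h$. Then the query of $h$ and its late keys and values change by $o(\epsilon)$. Since $\Psi_h$ is locally Lipschitz,
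\[
\Psi_h(q_h+o(\epsilon),\,y+\epsilon\zeta)=\Psi_h(q_h,\,y+\epsilon\zeta)+o(\epsilon)=\Psi_h(q_h,y)+o(\epsilon).
\]
The numerator and the positive denominator of the call thus change by $o(\epsilon)$, which proves the claim. Hence $T$ changes by $o(\epsilon)$, and $\langle\nabla T(z),\zeta\rangle=0$.

It follows that $\nabla T(z)$ is a linear combination of the rows of the matrices $J\Psi_h(q_h,y)$. That is, for some vectors $u_h$,
\[
\nabla T(z)=\sum_h\sum_{j\le n}\omega_{hj}\,e^{\langle q_h,\kappa_{hj}\rangle}\Bigl[(J\hat v_{hj})^\top u_h+\langle u_h,\hat v_{hj}\rangle\,(J\kappa_{hj})^\top q_h\Bigr].
\]
There are at most $W$ calls. The $q_h$ have at most $W$ coordinates in total, and the $u_h$ have at most $2W$. After padding with zeros, the right side has the form \eqref{eq:gamma}. By causality, the early keys and values and their Jacobians depend only on the early data.
\end{proof}

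\subsubsection*{Step 2: The Gradient of the Bayesian Predictor}

For $j\in\K'$ the label $y_{j+1}$ is early. Differentiating \eqref{eq:bma} gives
\begin{equation}\label{eq:system}
\frac{\partial F}{\partial y_{j+1}}=\sum_{k\in\K}G_{jk}\,\alpha_k,\qquad
G_{jk}=\frac{\partial m_k}{\partial y_{j+1}}+(m_k-F)\frac{\partial\ell_k}{\partial y_{j+1}} .
\end{equation}
Put $\Delta(z)=\det(G_{jk})_{j,k\in\K'}$ and $\Sigma_k=(I+\sum_{k<i\le n}x_ix_i^\top)^{-1}$. Call a prompt \emph{nondegenerate} if $\Delta(z)\neq0$, $x_{t-1}\ne0$, $y_{t-1}\ne0$, and the numbers $x_{t-1}^\top\Sigma_kx_{t-1}$ for $k\in\K'$ are distinct.

\begin{lemma}\label{lem:generic}
Almost every prompt is nondegenerate.
\end{lemma}

\begin{proof}
Each condition says that a real-analytic function of $z$ is nonzero, so it suffices to satisfy each condition at one point. This is clear for $x_{t-1}\neq0$ and $y_{t-1}\ne0$. For the others, let all inputs equal one unit vector and let all labels be zero. Then $m_k=F=0$ and $G_{jk}=\mathbf 1[j\ge k]/(t-k)$, which is triangular with nonzero diagonal. Also $x_{t-1}^\top\Sigma_kx_{t-1}=1/(1+n-k)$, and these numbers are distinct.
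\end{proof}

A \emph{scaling line} is a family of prompts $z(a)$, $a\in\R$, in which $x_{t-1}=a\xi$ for a fixed unit vector $\xi$ and all other entries are fixed. Along such a line, define
\[
\gamma(a)=\nabla F(z(a)),\qquad \psi(a)=(a,\,F,\,\alpha_{t-2},\,\alpha_{t-1})\in\R^4,
\]
with $\alpha_k=0$ for $k\notin\K$. The curve $\gamma$ is definable in $\R_{\exp}$.

\begin{lemma}\label{lem:recover}
Suppose that a scaling line contains a nondegenerate prompt. Then there are a countable field $\Bbbk_0\subset\R$ and rational functions $g_1,\dots,g_\rho$ with coefficients in $\Bbbk_0$ such that:
\begin{enumerate}
\item[(i)] $1,g_1,\dots,g_\rho$ are linearly independent over $\R$;
\item[(ii)] for all but countably many $a$, each $e^{g_i(a)}$ is algebraic over $\Bbbk_0(\gamma(a),\psi(a))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\in\K'$, put $s_k=\xi^\top\Sigma_k\xi$ and $p_k=\xi^\top\hat w(P_n-P_k)$. Under hypothesis $k$, the law of $y_{t-1}$ given the early data is $\mathcal N(p_ka,\,1+s_ka^2)$. Therefore
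\[
\ell_k=c_k-\tfrac12\log(1+s_ka^2)+f_k(a),\qquad f_k(a)=-\frac{(y_{t-1}-p_ka)^2}{2(1+s_ka^2)},
\]
where $c_k$ does not depend on $a$. Let $\Bbbk_0$ be generated by the fixed entries of the prompt, the coordinates of $\xi$, and the numbers $e^{c_k}$. Fix $k_*\in\K'$, and let the $g_i$ be the differences $f_k-f_{k_*}$ for $k\in\K'\setminus\{k_*\}$.

Since $y_{t-1}$ is real and nonzero, $f_k$ has poles at the two imaginary roots of $1+s_ka^2$. The $s_k$ are distinct and positive, so different $f_k$ have different poles. This proves (i).

The function $\Delta(z(a))$ is analytic and not identically zero, so it has countably many zeros. Take any other $a$. The quantities $m_k$, $\partial m_k/\partial y_{j+1}$ and $\partial\ell_k/\partial y_{j+1}$ are rational functions of $z$ over $\Q$. Hence all $G_{jk}$ lie in $\Bbbk_0(\psi(a))$. Move the terms with $k\in\{t-2,t-1\}$ to the left side of \eqref{eq:system}. Cramer's rule then gives $\alpha_k\in\Bbbk_0(\gamma(a),\psi(a))$ for every $k\in\K'$. The same field contains
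\[
e^{2(f_k(a)-f_{k_*}(a))}=\Bigl(\frac{\alpha_k\,e^{c_{k_*}}}{\alpha_{k_*}e^{c_k}}\Bigr)^{2}\,\frac{1+s_ka^2}{1+s_{k_*}a^2},
\]
which proves (ii).
\end{proof}

\subsubsection*{Step 3: From a Sequence to a Single Exponential Sum}

Suppose, for a contradiction, that $\nabla T_\tau\to\nabla F$ on a set $\Omega$ of positive measure. After removing a null set, every prompt in $\Omega$ is nondegenerate and is regular for every $T_\tau$. By Fubini's theorem, with polar coordinates for $x_{t-1}$, some scaling line contains infinitely many prompts of $\Omega$. Fix this line, together with $\Bbbk_0$ and the $g_i$ from Lemma~\ref{lem:recover}.

The early data are constant along the line. Lemma~\ref{lem:grad} therefore gives parameters $\theta_\tau$, independent of $a$, such that
\begin{equation}\label{eq:dist}
\operatorname{dist}\bigl(\gamma(a),\operatorname{im}\Gamma_{\theta_\tau}\bigr)\to0\qquad\text{for infinitely many }a .
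\end{equation}
By Fact~\ref{fact:omin}, the sets
\[
A(\theta,\epsilon)=\{a:\ \|\Gamma_\theta(q,u)-\gamma(a)\|<\epsilon\text{ for some }q,u\}
\]
have at most $N_0$ components, for some $N_0$ independent of $\theta$ and $\epsilon$. Choose points $a_0<\dots<a_{N_0}$ satisfying \eqref{eq:dist}. For every $\epsilon>0$, some $A(\theta,\epsilon)$ contains all of them, and so it contains one of the intervals $[a_{i-1},a_i]$. One such interval $\mathcal I$ occurs for arbitrarily small $\epsilon$. Hence $\R_{\exp}$ satisfies the first-order sentence
\[
\forall\epsilon>0\ \ \exists\theta\ \ \forall a\in\mathcal I\ \ \exists q,u:\quad\|\Gamma_\theta(q,u)-\gamma(a)\|<\epsilon .
\]
By Fact~\ref{fact:trans}, so does $\TT$. Take $\epsilon$ infinitesimal, and fix a corresponding $\theta$ with entries in $\TT$.

Next choose a countable subfield $C\subset\TT$ such that:
\begin{itemize}
\item $C$ contains $\Bbbk_0$ and the entries of $\theta$;
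\item $C$ is closed under $\exp$ and under logarithms of positive elements;
\item $C$ contains every coefficient and every support monomial of each of its elements;
\item $\Bbbk=C\cap\R$ is $\ecl$-closed.
\end{itemize}
To obtain $C$, start from $\Bbbk_0(\theta)$, adjoin the required elements in countably many rounds, and take the union. Each round preserves countability by Facts~\ref{fact:ax} and~\ref{fact:trans}. The last property holds for the union because $\ecl$ has finite character.

Finally, choose a real number $a\in\mathcal I\setminus\Bbbk$ outside the exceptional set of Lemma~\ref{lem:recover}. There are $q\in\TT^W$ and $u\in\TT^{2W}$ such that $\Gamma_\theta(q,u)$ is bounded and
\begin{equation}\label{eq:st}
\st\Gamma_\theta(q,u)=\gamma(a).
\end{equation}
The individual terms of $\Gamma_\theta(q,u)$ need not be bounded.

\subsubsection*{Step 4: An Upper Bound on the Transcendence Degree}

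Let $V$ be the $C$-linear span of $1,q_1,\dots,q_W$. Let $\Lambda\subseteq V$ be the sum of $C$ and the $\Q$-linear span of the exponents $\langle\kappa_\nu,q\rangle$. Choose a $\Q$-basis of $\Lambda/C$ adapted to the chain
\[
C\ \subseteq\ C+(\Lambda\cap\mathfrak o)\ \subseteq\ C+(\Lambda\cap\OO)\ \subseteq\ \Lambda .
\]
The three steps contribute, respectively, infinitesimal elements $\delta_i$, bounded elements $\beta_1,\dots,\beta_r$, and elements $\eta_1,\dots,\eta_{r'}$ that are $\Q$-linearly independent modulo $C+\OO$.

Let $E$ be the field of elements of $\TT$ that are algebraic over $C(q,u,e^\delta,e^\beta,e^\eta)$. Each exponent is a rational combination of the basis plus an element of $C$, and $C$ is closed under $\exp$. So $E$ contains the coordinates of $\Gamma_\theta(q,u)$. By \eqref{eq:st}, the field
\[
\bar E=\st(E\cap\OO)\subseteq\R
\]
contains $\Bbbk$ and the coordinates of $\gamma(a)$.

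\begin{lemma}\label{lem:residue}
$\trdeg_\Bbbk\bar E\le3W+r$.
\end{lemma}

\begin{proof}
We use two kinds of derivations of $\HH$. For a derivation $\mathsf d$ of $\R$ that vanishes on $\Bbbk$, and for a homomorphism $\chi:\GG\to(\Q,+)$ that vanishes on $\GG\cap C$, put
\[
\hat{\mathsf d}f=\sum_\mm\mathsf d(f_\mm)\,\mm,\qquad\hat\chi f=\sum_\mm\chi(\mm)f_\mm\,\mm .
\]
Both satisfy the Leibniz rule, because each coefficient of a product is a finite sum. Both vanish on $C$, and neither enlarges supports. They act term by term on the exponential series, so
\begin{equation}\label{eq:chain}
\partial e^\delta=e^\delta\,\partial\delta\qquad\text{for infinitesimal }\delta\in\TT
\end{equation}
when $\partial$ is one of them. Any $\HH$-linear combination of them is again a derivation that vanishes on $C$ and satisfies \eqref{eq:chain}.

Let $\phi_1,\dots,\phi_N\in E\cap\OO$ have standard parts that are algebraically independent over $\Bbbk$. Extending these to a transcendence basis of $\R$ over $\Bbbk$ gives derivations $\mathsf d_1,\dots,\mathsf d_N$ as above with $\mathsf d_i(\st\phi_j)=\mathbf 1[i=j]$.

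Put $Y_j=e^{\eta_j}$, and let $\mm_j$ be its leading monomial. The $\mm_j$ are multiplicatively independent modulo $\GG\cap C$. To see this, suppose that $\mm=\prod_j\mm_j^{n_j}\in C$ for integers $n_j$. Then $\exp(\sum_jn_j\eta_j-\log\mm)$ has leading monomial $1$, so its logarithm is bounded. Thus $\sum_jn_j\eta_j\in C+\OO$, and all $n_j$ vanish. Since $\Q$ is divisible, there are homomorphisms $\chi_1,\dots,\chi_{r'}$ as above with $\chi_i(\mm_j)=\mathbf 1[i=j]$.

Consider the square matrix of size $N+r'$ given by
\[
X=\begin{pmatrix}\hat{\mathsf d}_i\phi_j&\hat{\mathsf d}_iY_j/Y_j\\[2pt]\hat\chi_i\phi_j&\hat\chi_iY_j/Y_j\end{pmatrix}.
\]
Its entries are bounded, and since $\chi_i(1)=0$,
\[
\st X=\begin{pmatrix}I&*\\0&I\end{pmatrix}.
\]
So $X$ is invertible, and no nontrivial $\HH$-linear combination of these $N+r'$ derivations vanishes on $E$.

Now suppose that $N>3W+r$. Then some nontrivial combination $\partial$ vanishes on the $3W+r+r'$ elements $q_i$, $u_i$, $e^{\beta_i}$ and $e^{\eta_i}$. It vanishes on $V$, hence on each $\delta_i$, and hence on each $e^{\delta_i}$ by \eqref{eq:chain}. It therefore vanishes on $C(q,u,e^\delta,e^\beta,e^\eta)$ and, in characteristic zero, on its algebraic extension $E$. This is a contradiction.
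\end{proof}

\subsubsection*{Step 5: A Lower Bound on the Transcendence Degree}

Let $\bar V=\st(V\cap\OO)$. This is a $\Bbbk$-linear subspace of $\R$ containing $1$, and
\begin{equation}\label{eq:dimV}
\dim_\Bbbk\bar V\le W+1 .
\end{equation}
Indeed, any $W+2$ elements of $V\cap\OO$ satisfy a nontrivial linear relation over $C$. Dividing by a coefficient of largest absolute value and taking standard parts gives a nontrivial relation over $\Bbbk$.

Put $\bar\beta_i=\st\beta_i\in\bar V$. These $r$ numbers are $\Q$-linearly independent modulo $\Bbbk$. For if $\sum_in_i\bar\beta_i=c\in\Bbbk$ with rational $n_i$, then $\sum_in_i\beta_i-c\in\Lambda\cap\mathfrak o$, and the choice of basis forces all $n_i=0$. Both $\bar\beta_i$ and $e^{\bar\beta_i}=\st e^{\beta_i}$ belong to $\bar E$.

Since $a\notin\Bbbk$, Fact~\ref{fact:ax} with $m=1$ shows that $a$ is transcendental over $\Bbbk$. By Lemma~\ref{lem:recover}(i), the numbers $1,g_1(a),\dots,g_\rho(a)$ are then linearly independent over $\Bbbk$. By \eqref{eq:dimV}, we can select $\rho-W$ of the $g_i(a)$ that are $\Bbbk$-linearly independent modulo $\bar V$. Together with the $\bar\beta_i$, they form a nonempty list of $r+\rho-W$ real numbers that are $\Q$-linearly independent modulo $\Bbbk$.

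These numbers and their exponentials are algebraic over $\bar E(\psi(a))$, by Lemma~\ref{lem:recover}(ii). Fact~\ref{fact:ax} and Lemma~\ref{lem:residue} give
\[
r+\rho-W+1\ \le\ \trdeg_\Bbbk\bar E(\psi(a))\ \le\ 3W+r+4 .
\]
Hence $\rho\le4W+3$, which contradicts \eqref{eq:rho}. This proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:floor}}

Because the prompt has a density, an event of probability one has positive Lebesgue measure.

\paragraph{Part (a).}
The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. So $\nabla T=\nabla F$ almost everywhere on $\{T=F\}$. Apply Theorem~\ref{thm:lower} to the constant sequence $T$.

\paragraph{Part (b).}
If the infimum were zero, a subsequence of a minimizing sequence would satisfy $\nabla T_\tau\to\nabla F$ almost surely. This contradicts Theorem~\ref{thm:lower}.

\paragraph{Part (c).}
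Put $h_w=T_w-F$, and suppose that $\mathbb E\,h_{w_\tau}^2\to0$. A subsequence converges almost surely. By Egorov's theorem, along this subsequence there is a set $\Omega\subseteq\Z$ of positive measure with $\epsilon_\tau=\sup_\Omega|h_{w_\tau}|\to0$.

Fix $j\le n$ and $c>0$. On any line parallel to the $y_j$-axis, consider the two sets
\[
\{\,|h_w|\le\epsilon,\ \ \partial h_w/\partial y_j>c\,\},\qquad\{\,|h_w|\le\epsilon,\ \ \partial h_w/\partial y_j<-c\,\}.
\]
By Fact~\ref{fact:omin}, each has at most $N_1$ components, where $N_1$ does not depend on $w$, $\epsilon$ or the line. By the mean value theorem, each component has length at most $2\epsilon/c$. Since $\Omega$ is bounded, Fubini's theorem shows that $\{z\in\Omega:|\partial h_{w_\tau}/\partial y_j|>c\}$ has measure $O(N_1\epsilon_\tau/c)$. Thus $\nabla h_{w_\tau}\to0$ in measure on $\Omega$, and almost everywhere on $\Omega$ along a further subsequence. This contradicts Theorem~\ref{thm:lower}.

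\paragraph{Part (d).}
Suppose that $\mathbb E(T_\tau-F)^2\to0$. Normalize each row of each matrix $(\omega_{ij})$ to sum to one. Pass to a subsequence on which all dimensions and head counts are constant and these matrices converge. By the Arzel\`a--Ascoli theorem, we may also assume that the local maps converge uniformly on compact sets to locally Lipschitz maps. The limits define a transformer $T$ of the same shape. Its attention denominators are positive, so $T_\tau\to T$ pointwise. Fatou's lemma gives $T=F$ almost surely, which contradicts part (a). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $B=\lfloor D/(d^2+d)\rfloor\ge1$. Since $L-2\ge L/3$ and $B\ge D/(2(d^2+d))$, we have $(M+1)(L-2)B\ge R$. Partition $\K$ into batches of at most $B$ candidates, one for each pair consisting of a position $i\ge t$ and a layer in $\{2,\dots,L-1\}$. Batches may be empty. Heads that are not needed at a position attend to that position and are ignored.

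\paragraph{Layer 1 (prefix sums).}
Use one uniform head. Its value is $(S_i,0)$ at $i<t$, is $(0,x_t)$ at $i=t$, and is zero afterwards. Its dimension is $d^2+2d\le D$. Position $i$ multiplies the output by $i$. Now each position $k<t$ holds $P_k$, and each position $i\ge t$ holds $P_{t-1}$ and $x_t$.

\paragraph{Layers $2$ to $L-1$ (batches).}
For each $k$ in its current batch, position $i\ge t$ uses a head with $\omega_{ij}=\mathbf 1[j=k]$ to retrieve $P_k$. This takes at most $B$ heads, of total value dimension at most $D$. The update computes $\ell_k$ and $m_k$ and adds $(e^{\ell_k}m_k,\,e^{\ell_k})$ to an accumulator with two coordinates.

\paragraph{Layer $L$ (normalization).}
The last position averages the accumulators of positions $t,\dots,t+M$ with one head. The ratio of the two coordinates is $F$.

\paragraph{Regularity.}
Each local map above is smooth near the compact set of arguments that arise from $\Z$. Multiplying by a smooth cutoff makes it globally defined and compactly supported, without changing the output on $\Z$. Its piecewise-linear interpolants on successively finer regular simplicial grids converge uniformly and have bounded Lipschitz constants. Each interpolant is continuous with finitely many linear pieces, so it is computed by a ReLU network. Substituting the interpolants gives a uniformly Lipschitz family that converges to $F$ uniformly on $\Z$. \qed

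\subsection{Proof of Corollary~\ref{cor:mask}}

In the first layer, one uniform causal head gives each position $k<t$ its prefix sum $P_k$. A second uniform head over the whole prompt gives it $P_{t-1}$ and $x_t$. The total value dimension is $2d^2+3d$. Each position $k\in\K$ then computes $\ell_k$ and $m_k$.

In the second layer, position $t$ uses one head with scalar query $1$, keys $\ell_k$, values $m_k$ and $\omega_{tk}=\mathbf 1[k\in\K]$. Its output is \eqref{eq:bma}. For the last assertion, take $d=1$ and $\K=\{1,\dots,t-1\}$, and apply Corollary~\ref{cor:floor}(a) with $R=t-1$. \qed

\end{document}
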